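# Myopic Refinement of Edge Weights Can Slow Decentralized Learning Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

The D³GD framework of Du and Wai refines the edge weights of directed decentralized gradient descent (Di-DGD) by gradient steps on the next consensus error. It keeps a fraction $\delta$ of the initial weights as a safeguard. We show that this rule can make good weights exponentially bad. Our setting is a bidirectional graph of diameter $D$, with symmetric initial weights, constant stepsizes and any $\delta\in(0,1)$.

On every such graph, if two agents at distance $D$ hold conflicting data and the others only relay, every rest point has a commute time exponential in $D$. On trees and square grids, there is an instance on which the time-averaged stationarity measure is asymptotically at least $(\delta^{-\Omega(D)}/T)^{2/3}/\mathrm{poly}(n)$, whether or not the weights converge. Unrefined Metropolis weights achieve $\mathrm{poly}(n)\,T^{-2/3}$. On paths, with small model stepsizes and a correction that tracks the Perron vector, a bound of the same form holds for the best iterate. The last two results assume exact gradients of the design function and a bounded weight stepsize $\eta\gg T^{-1/3}$.

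## 1. Introduction

In decentralized learning, $n$ agents on a graph $\mathcal G$ exchange messages with their neighbors in order to solve

$$\min_{\theta\in\mathbb R^d}\ F(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\tag{1}$$

where only agent $i$ knows $f_i$. The Di-DGD algorithm [3] needs only row-stochastic weights, so each agent can choose its own row. Du and Wai [1] exploit this freedom in D³GD, where each row is refined online to reduce the next consensus error. They report speed-ups of 30–40%. Their follow-up [2] supplies trackers for the changing Perron vector and proves an $O(T^{-2/3}\log T)$ rate.

The exponent $2/3$ is the same as without refinement, so these guarantees leave open a basic question: *is the refined algorithm always at least comparable to the one it starts from?* We show that it is not. The design function holds the Perron vector fixed. An agent therefore gains by listening less to a neighbor who pulls it away from the average. That neighbor's Perron weight then falls, and its rescaled stepsize grows. The effect compounds with every hop.

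Our contributions are as follows.

- **Rest points.** On every bidirectional graph, two conflicting data holders at distance $D$ force the commute time at every rest point to grow at least like $\delta^{1-\lfloor D/2\rfloor}$. For even $D$, this power of $\delta$ is exact (Theorem 3.1).
- **Trajectories.** If a connected set separates two agents and lies far from both, the constant in the time-averaged $T^{-2/3}$ rate can be exponential in that distance. This holds for every constant model stepsize and every bounded $\eta\gg T^{-1/3}$ (Theorem 3.2). For corrections that track the Perron vector, Theorem 2.3 gives an exponential upper bound.
- **Best iterate.** On a path, for those corrections and small model stepsizes, the rows lock into a harmful configuration one after another. This gives a lower bound in the measure used in [1], for a relatively open set of heterogeneity patterns that includes one outlier and two clusters (Theorem 3.3).

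**Related Works.** The data-aware designs in [4, 5] use doubly stochastic weights, which excludes the effect studied here. For a given matrix, known lower bounds quantify the cost of heterogeneity [6] and of a skewed Perron vector [7, 8]. Adversarial graph sequences can make consensus exponentially slow [9]. In those results the unfavorable weights are part of the instance. Here the initial Perron vector is uniform, and the algorithm itself creates the unfavorable weights.

Our proofs borrow several ideas. The geometric growth of increments in Theorem 3.1 resembles that in biased tug-of-war [10]. Theorem 3.2 uses the regret bound of [11], the passage from no-regret play to averaged equilibrium conditions as in [12], and an exponentially weighted energy estimate in the style of Agmon [13].

## 2. Preliminaries

This section describes D³GD and gives the upper bounds that serve as our benchmark.

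**Assumption 2.1.** The graph $\mathcal G$ is connected and bidirectional, has all self-loops, and has diameter $D\ge2$. The initial matrix $A^0$ is symmetric and stochastic. Its entries are at least $a>0$ on edges and self-loops, and zero elsewhere.

The Metropolis weights $A^0_{ij}=1/(1+\max\{\deg i,\deg j\})$, for adjacent $i\neq j$, satisfy this with $a=1/(1+\max_i\deg i)\ge1/n$. The refined weights need not be symmetric.

Let $\mathcal N_i$ be the neighborhood of $i$, including $i$, and let $\mathcal A_{\mathcal G}$ be the set of row-stochastic matrices supported on $\mathcal G$. For $\delta\in(0,1)$, D³GD searches over

$$\mathcal A_\delta=\{(1-\delta)\bar A+\delta A^0:\bar A\in\mathcal A_{\mathcal G}\}=\{A\in\mathcal A_{\mathcal G}:A\ge\delta A^0\}.$$

Write $A^k=(1-\delta)\bar A^k+\delta A^0$, with $\bar A^0=A^0$. Let $\pi_A$ be the left Perron vector of $A$, and set $\pi^k=\pi_{A^k}$. The matrix $\Theta^k$ has rows $\theta_i^k$, all equal to $\theta^0$ at $k=0$, and $\hat\theta^k=\sum_i\pi_i^k\theta_i^k$. The matrices $\nabla\mathbf F^k$ and $H^k$ have rows $\nabla f_i(\theta_i^k)$ and $\nabla f_i(\theta_i^k)/(nc_i^k)$, respectively. With stepsizes $\gamma$ and $\eta$, the recursion is

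$$\Theta^{k+1}=\tilde A^k\Theta^k-\gamma H^k,\tag{2a}$$

$$R^k=\big(I-\mathbf 1(\pi^k)^\top\big)(A^k\Theta^k-\gamma H^k),\tag{2b}$$

$$\bar a_i^{k+1}=\mathcal P_i\Big(\bar a_i^k-\eta\,\big(\langle r_i^k,\theta_j^k\rangle\big)_{j\in\mathcal N_i}\Big).\tag{2c}$$

Here $\bar a_i^k$ and $r_i^k$ are rows of $\bar A^k$ and $R^k$, and $\mathcal P_i$ projects onto the simplex on $\mathcal N_i$. Up to a constant absorbed in $\eta$, (2c) is the exact projected gradient step on the design function of [1, Eq. (10)] and [2, Eq. (27)]. We allow both $\tilde A^k=A^k$, as in [1], and $\tilde A^k=A^{k+1}$, as in [2]. Setting $\eta=0$ gives Di-DGD.

We consider three corrections $c^k$:

- **(P)** the exact Perron vector, $c^k=\pi^k$;
- **(C)** the column tracker of [2], $c^{k+1}=(\tilde A^k)^\top c^k$ with $c^0=\mathbf 1/n$;
- **(Y)** the tracker of [1], $c^k=\mathrm{diag}(Y^k)$ with $Y^{k+1}=\tilde A^kY^k$ and $Y^0=I$.

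**Assumption 2.2.** Each $f_i$ is $L$-smooth, with $\|\nabla f_i\|\le G$ and $\|\nabla f_i-\nabla F\|\le\varsigma$ everywhere. Also, $F(\theta^0)-\inf F\le\Delta$.

The stationarity measure of [1] and its time average are

$$\mathcal S_k=\frac1n\sum_{i=1}^n\|\nabla F(\theta_i^k)\|^2,\qquad \bar{\mathcal S}_T=\frac1T\sum_{k<T}\mathcal S_k .$$

Let $(K_A)_{ij}$ be the expected time for the Markov chain $A$ to reach $j$ from $i$, with zero diagonal. The commute time is $C_{uv}(A)=(K_A)_{uv}+(K_A)_{vu}$. We use two standard facts [14]:

$$(I-A)K_A=\mathbf 1\mathbf 1^\top-\mathrm{Diag}(\pi_A)^{-1},\qquad C_{uv}(A^0)\le nD/a.\tag{3}$$

The second holds because $C_{uv}(A^0)$ is $n$ times the effective resistance for the conductances $A^0_{ij}$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold. Consider either*

1. *$\eta=0$ with any of the three corrections, and $\kappa=nD/a$; or*
2. *$0<\eta\le\bar\eta$ with (P) or (C), and $\kappa=D(\delta a)^{-D}$.*

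*Set $\gamma=(\Delta/(TL^2G^2\kappa^2))^{1/3}$. Then for all large $T$, uniformly over the objectives,*

$$\bar{\mathcal S}_T\le 9\,(L\Delta G\kappa/T)^{2/3}.$$

All proofs are in the Appendix. Case 1 is a bound of the type in [1, Theorem 2.5]. Case 2 simply allows for the worst matrix in $\mathcal A_\delta$. We shall show that its exponential factor is unavoidable.

The weights move by $O(\eta\gamma^2)$ per iteration (Lemma A.1). Thus if $\gamma=O(T^{-1/3})$ and $\eta T^{1/3}\to0$, their total movement vanishes. This is the constant-stepsize analogue of the condition $\eta_k/\gamma_k\to0$ in [2, Theorem 1]. We study the regime in which the weights have time to move:

$$0<\eta_T\le\bar\eta,\qquad \eta_T\,T^{1/3}\to\infty,\tag{4}$$

where $\bar\eta$ is an arbitrary constant. Every fixed $\eta>0$ satisfies (4).

## 3. Lower Bounds for D³GD

### 3.1 Rest Points

A *rest point* is a triple $(\Theta,A,c)$ left unchanged by the algorithm, with $\gamma,\eta>0$.

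**Theorem 3.1.** *Let Assumption 2.1 hold, and let $u,v$ be at distance $D$. Consider any rest point with $\nabla f_u(\theta_u)\ne0$ and $\nabla f_i(\theta_i)=0$ for all $i\notin\{u,v\}$. Then*

$$C_{uv}(A)\ \ge\ (1-\delta)\,a^2\,\delta^{\,1-\lfloor D/2\rfloor}.\tag{5}$$

*Under (P) or (C), the disagreement is*

$$\|\theta_u-\theta_v\|=\frac{\gamma}{n}\,C_{uv}(A)\,\|\nabla f_u(\theta_u)\|.\tag{6}$$

*On a path of even diameter with Metropolis weights, there are data and such a rest point with $C_{uv}(A)\le3nD\,(3/\delta)^{D/2-1}$.*

For example, take (P) or (C) and

$$f_u=\tfrac12(\theta-1)^2,\qquad f_v=\tfrac12(\theta+1)^2,\qquad f_i=0\ \text{ otherwise}.\tag{7}$$

The minimizer of $F$ is $0$. For each $A$, with $c=\pi_A$, the unique fixed point of (2a) has $\theta_u=-\theta_v=\gamma C_{uv}/(2n+\gamma C_{uv})$. This fixed point is continuous in $A$, so rest points exist by Brouwer's theorem. Having $|\theta_u|\le1/2$ requires $\gamma\le2n/C_{uv}$. This threshold is at least $2a/D$ before refinement, and exponentially small in $D$, up to the factor $n/a^2$, at every rest point.

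The proof of (5) allows any common reference point in place of $\hat\theta$. It therefore also covers rest points of the fully decentralized method [2, Algorithm 3], whose trackers are in consensus at rest.

### 3.2 Trajectories

The weights might never settle. The next result does not assume that they do.

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose a set $\mathcal W$ of agents induces a connected subgraph, meets every path from $u$ to $v$, and is at distance greater than $m\ge1$ from both. For any $L,\Delta,\varsigma>0$, there are convex objectives on $\mathbb R^2$ satisfying Assumption 2.2 with $G=2\varsigma$ for which the following holds. For each of (P), (C) and (Y), every choice of $\gamma_T>0$, and every $\eta_T$ satisfying (4),*

$$\liminf_{T\to\infty}\ T^{2/3}\,\bar{\mathcal S}_T\ \ge\ \Big(L\Delta\varsigma\,\frac{\sqrt a\;\delta^{-m/2}}{3n^3}\Big)^{2/3}.$$

On a tree, a central vertex gives $m=\lfloor D/2\rfloor-1$. On an $N\times N$ grid, a middle column gives $m=\lfloor(N-1)/2\rfloor-1$. Consider Metropolis weights on bounded-degree trees or square grids, with $\delta\le1/2$ and correction (P) or (C). Theorems 2.3 and 3.2 then place the worst-case network factor between $\delta^{-\Omega(D)}/\mathrm{poly}(n)$ and $\delta^{-O(D)}$.

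The idea is that, on average, each row does at least as well on the design function as any fixed row. We compare with a matrix whose Perron vector grows by a factor $1/\delta$ per hop away from $u$ and $v$. This makes the disagreement near $\mathcal W$ exponentially smaller than the overall disagreement. Yet the opposing gradients of $u$ and $v$ can cancel only through $\mathcal W$, which bounds the disagreement there from below.

### 3.3 The Best Iterate on a Path

Consider the path $1,\dots,n$ with Metropolis weights $A^0_{i,i\pm1}=1/3$. Let $g\in[-\varsigma,\varsigma]^n$ have sum zero and positive partial sums $\Gamma_j=\sum_{i\le j}g_i$ for $1\le j<n$. Define

$$b=\frac3\delta-2,\qquad q=\max\Big\{i<n:\ \sum_{j<i}\Gamma_j<(1-\delta)\sum_{j=i}^{n-1}\Gamma_j\Big\}.$$

**Theorem 3.3.** *Use (P) or (C), fix $L,\Delta>0$, and let $\eta_T$ satisfy (4). There is $\bar\gamma>0$, independent of $T$, with the following property. For all large $T$, there is a convex $F$ on $\mathbb R^2$ such that the functions $f_i(\theta)=F(\theta)-g_i\theta_{(1)}$ satisfy Assumption 2.2 with $G=3\varsigma$, and for every $\gamma\in(0,\bar\gamma]$,*

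$$\min_{k<T}\mathcal S_k\ \ge\ \frac1n\Big(\frac{L\Delta\,g_1\,b^{\,q-1}}{16\,n\,T}\Big)^{2/3}.$$

*Moreover, after $O(1/(\eta\gamma^2))$ iterations, each agent $i\le q$ has $\bar A^k_{i,i+1}=1$ permanently.*

## 4. Worked Examples

We evaluate Theorem 3.3 at $n=20$ and $\delta=0.2$, the values used in the first experiment of [1]. Then $b=13$. The proof shows that the disagreement is $\gamma(x_1-x_n)$ to first order, where $x$ is the profile in (15). Before refinement, $x_1-x_n=3\sum_j\Gamma_j$. After the rows lock, it is at least $g_1b^{q-1}/n$. The table evaluates these formulas in units of $\varsigma$; it is not a simulation.

| Pattern $g/\varsigma$ | $q$ | Before refinement | After locking, at least |
|---|---|---|---|
| One outlier: $(1,-\frac1{19},\dots,-\frac1{19})$ | 5 | 30 | 1428 |
| Two outliers: $(1,0,\dots,0,-1)$ | 9 | 57 | $4\times10^7$ |
| Two equal clusters: $(1,\dots,1,-1,\dots,-1)$ | 9 | 300 | $4\times10^7$ |

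For each pattern, $q$ grows linearly with $n$. In the first, the outlier's only neighbor lowers its weight on the outlier to the floor $\delta/3$. So the tendency seen in [1], where dissimilar agents receive larger weights, does not hold in general.

## 5. Conclusion

Minimizing the next consensus error with a frozen Perron vector can cost a factor exponential in the diameter. Hence the guarantees for D³GD cannot be improved to a polynomial dependence on the network throughout regime (4). A general speed-up theorem would need to restrict the data, the graph or the movement of the weights.

These worst-case results do not contradict the gains observed in [1] on a dense random graph. Theorems 3.2 and 3.3 are asymptotic in $T$, with thresholds that may be exponential in $D$. They do not cover cycles, decaying stepsizes, or tracker approximations of the gradient in (2c).

## Appendix A. Preliminary Lemmas

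For a matrix $X$ with rows $x_i$, write $\operatorname{osc}X=\max_{i,j}\|x_i-x_j\|$. Set

$$\omega=\eta\gamma^2,\qquad p=(\delta a)^D/n,\qquad w_i^k=\pi_i^k/(nc_i^k).$$

In this section, the constants in $O(\cdot)$ and $\lambda\in(0,1)$ depend only on $A^0,\delta,L,G,\bar\eta$.

Projection onto a simplex is unchanged when a constant is added to all coordinates. So (2c) can be written as

$$\bar a_i^{k+1}=\mathcal P_i(\bar a_i^k-\eta\ell_i^k),\qquad (\ell_i^k)_j=\langle r_i^k,\theta_j^k-\hat\theta^k\rangle.\tag{8}$$

We also use a flux identity. For $\pi=\pi_A$, a vector $x$ and a set $\mathcal U$, the relation $\pi^\top A=\pi^\top$ gives

$$\sum_{i\in\mathcal U}\pi_i\big(x_i-(Ax)_i\big)=\sum_{i\notin\mathcal U,\,j\in\mathcal U}\pi_iA_{ij}x_j-\sum_{i\in\mathcal U,\,j\notin\mathcal U}\pi_iA_{ij}x_j.\tag{9}$$

Taking $x=\mathbf 1$ shows that the two sums on the right have the same total weight, which is at most $1/2$.

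**Lemma A.1.** *Let Assumptions 2.1 and 2.2 hold, with $\gamma\le1$ and $0\le\eta\le\bar\eta$.*

**(a)** *We have $p\le c_i^k\le1$. The quantities $\operatorname{osc}\Theta^k$, $R^k$ and $\Theta^{k+1}-\Theta^k$ are $O(\gamma)$, and $A^{k+1}-A^k=O(\omega)$.*

**(b)** *We have $c^{k+1}-c^k=O(\omega+\lambda^k)$ and $c^k-\pi^k=O((k+1)\omega+\lambda^k)$. Under (P) or (C), $c^k-\pi^k=O(\omega)$.*

**(c)** *We have $\hat\theta^{k+1}=\hat\theta^k-\gamma\sum_iw_i^k\nabla f_i(\theta_i^k)+O(\omega\gamma)$. In a coordinate where all gradients are bounded by $\epsilon$, the remainder is $O(\omega\gamma\epsilon)$.*

**(d)** *Under (P) or (C), or if $\eta=0$,*

$$\operatorname{osc}\big(\Theta^k/\gamma-\tfrac1nK_{A^k}\nabla\mathbf F^k\big)=O(\gamma+\lambda^k).$$

*Proof.* A product of at least $D$ matrices from $\mathcal A_\delta$ has all entries at least $(\delta a)^D$. A shorter product satisfies this bound on its diagonal. Hence a product of $k$ such matrices contracts $\operatorname{osc}$ by a factor $O(\lambda^k)$, and its transpose contracts zero-sum vectors at the same rate. The maps $A\mapsto\pi_A$ and $A\mapsto K_A$ are smooth on the compact convex set $\mathcal A_\delta$, so they are Lipschitz there.

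(a) The entry bounds give $c_i^k\ge p$ for each correction. Thus $H^k=O(1)$, and contraction gives $\operatorname{osc}\Theta^k=O(\gamma)$. The bounds on $R^k$ and on the increments follow. Then $\ell_i^k=O(\gamma^2)$, and (8) gives the last claim.

(b) The claims for (P) follow from (a). For (C),

$$c^{k+1}-\pi^{k+1}=(\tilde A^k)^\top(c^k-\pi^k)+O(\omega),$$

with a zero-sum remainder and $c^0=\pi^0$. Hence $c^k-\pi^k=O(\omega)$.

For (Y), we have $\operatorname{osc}Y^k=O(\lambda^k)$, so $Y^{k+1}-Y^k=O(\lambda^k)$. Also $Y^{k+1}=A^0Y^k+O((k+1)\omega\lambda^k)$, which gives $Y^k=(A^0)^k+O(\omega)$. Therefore $c^k=\mathbf 1/n+O(\omega+\lambda^k)$, while $\pi^k=\mathbf 1/n+O(k\omega)$.

(c) The remainder equals $(\pi^{k+1}-\pi^k)^\top\Theta^{k+1}+(\pi^k)^\top(\tilde A^k-A^k)\Theta^k$. In each column, it is $O(\omega)$ times the oscillation of that column. If the gradients in that column are bounded by $\epsilon$, this oscillation is $O(\gamma\epsilon)$.

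(d) Call the matrix in question $E^k$. By smoothness and (a), $K_{A^k}\nabla\mathbf F^k$ changes by $O(\gamma)$ per iteration. By (3) and (b),

$$E^{k+1}=A^kE^k-\tfrac1n\mathbf 1\mathbf 1^\top\nabla\mathbf F^k+O(\gamma+\lambda^k).$$

The middle term has zero oscillation. Contraction gives the claim, after increasing $\lambda$. ∎

**Lemma A.2.** *Let $y$ lie in a simplex and let $y^+=\mathcal P(y-\ell)$. If $\ell_j-\ell_{j^*}\ge s>0$ for all $j\ne j^*$, then $y^+_{j^*}\ge\min\{1,\,y_{j^*}+s/2\}$.*

*Proof.* We have $y_j^+=(y_j-(\ell_j-\ell_{j^*})+\nu)_+$ for some $\nu$. The coordinates sum to one, so $\nu\ge0$ and $y_{j^*}^+=y_{j^*}+\nu$. Suppose $\nu<s/2$. Then no other coordinate increases, and any that stays positive drops by more than $\nu$. That would make the sum less than one. So all other coordinates vanish, and $y_{j^*}^+=1$. ∎

## Appendix B. Proof of Theorem 2.3

In both cases, all entries of $K_{A^k}$ lie in $[0,\kappa]$. In case 1 this follows from (3). In case 2, the chain reaches any given target within $D$ steps with probability at least $(\delta a)^D$. Lemma A.1(d) therefore gives

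$$\operatorname{osc}\Theta^k\le\gamma\big(G\kappa+O(\gamma+\lambda^k)\big).$$

By Lemma A.1(b) and (c), $\hat\theta^{k+1}=\hat\theta^k-\gamma(\nabla F(\hat\theta^k)+e^k)$, where $\|e^k\|\le L\operatorname{osc}\Theta^k+O(\gamma^2+\lambda^k)$. For $\gamma\le1/L$, smoothness gives

$$F(\hat\theta^{k+1})\le F(\hat\theta^k)-\tfrac\gamma2\|\nabla F(\hat\theta^k)\|^2+\tfrac\gamma2\|e^k\|^2.$$

Sum over $k$, and use $\mathcal S_k\le2\|\nabla F(\hat\theta^k)\|^2+2L^2(\operatorname{osc}\Theta^k)^2$ and $1/T=o(\gamma^2)$. This yields

$$\bar{\mathcal S}_T\le\frac{4\Delta}{\gamma T}+(4+o(1))(\gamma LG\kappa)^2=(8+o(1))\Big(\frac{L\Delta G\kappa}{T}\Big)^{2/3}.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

**Reduction to one dimension.** Call the agents outside $\{u,v\}$ *neutral*. Let $\psi_i$ be the probability that the chain $A$, started at $i$, hits $u$ before $v$. Neutral agents satisfy $\theta_i=(A\Theta)_i$, so $\theta_i=\theta_v+\psi_i(\theta_u-\theta_v)$ for all $i$. Since $\nabla f_u(\theta_u)\ne0$, we have $\theta_u\ne\theta_v$.

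By (3), $\psi_i=((K_A)_{iv}-(K_A)_{iu}+(K_A)_{vu})/C_{uv}$, and hence

$$\pi_u\big(1-(A\psi)_u\big)=1/C_{uv}.\tag{10}$$

Under (P) or (C), a rest point has $c=\pi$. Row $u$ of (2a) and (10) then give (6).

A fixed point of (2c) satisfies $\langle\theta_i-z,((B-A)\Theta)_i\rangle\ge0$ for all $B\in\mathcal A_\delta$, with $z=\hat\theta$. For any $z$, there is a scalar $t$ such that $\langle\theta_i-z,\theta_u-\theta_v\rangle=\|\theta_u-\theta_v\|^2(\psi_i-t)$ for all $i$. Thus

$$(\psi_i-t)\big((B\psi)_i-\psi_i\big)\ge0\qquad\text{for neutral }i\text{ and all }B\in\mathcal A_\delta.\tag{11}$$

Clipping $t$ to $[0,1]$ preserves (11). After exchanging $u$ and $v$ if necessary, we may assume $0\le t<1$.

**Geometric decay.** Define

$$\mathrm{dn}_i=\sum_jA^0_{ij}(\psi_i-\psi_j)_+,\qquad \mathrm{up}_i=\sum_jA^0_{ij}(\psi_j-\psi_i)_+.$$

Let $i$ be neutral with $\psi_i>t$. In row $i$ of $A^0$, multiply by $\delta$ the weights on neighbors with larger $\psi$, and move the excess to the diagonal. The resulting matrix is in $\mathcal A_\delta$, so (11) gives $\mathrm{dn}_i\le\delta\,\mathrm{up}_i$.

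Let $O_r$ be the sum of $\mathrm{dn}_i$ over agents with $\psi_i>t$ and $\operatorname{dist}(i,u)\ge r$. For $r\ge1$, these agents are neutral. Their neighbors with larger $\psi$ are counted in $O_{r-1}$, so the symmetry of $A^0$ gives $O_r\le\delta O_{r-1}$. Also $O_0\le1+O_1\le1+\delta O_0$. This proves the first bound below, and the same argument applied to $1-\psi$ proves the second:

$$\mathrm{dn}_i\le\frac{\delta^{\operatorname{dist}(i,u)}}{1-\delta}\ \text{ if }\psi_i>t,\qquad \mathrm{up}_i\le\frac{\delta^{\operatorname{dist}(i,v)}}{1-\delta}\ \text{ if }\psi_i<t.\tag{12}$$

**Crossing the level $t$.** Apply (9) to $x=\psi-t\mathbf 1$ and $\mathcal U=\{i:\psi_i>t\}$. By (10), the left side is $1/C_{uv}$. So some edge $\{i,j\}$ with $\psi_i>t\ge\psi_j$ has gap $\chi:=\psi_i-\psi_j\ge1/C_{uv}$. By (12),

$$(1-\delta)\,a\,\chi\le\delta^{\operatorname{dist}(i,u)}.$$

There are three cases.

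- If $j=v$, then $\operatorname{dist}(i,u)\ge D-1$.
- If $\psi_j<t$, then also $(1-\delta)a\chi\le\delta^{\operatorname{dist}(j,v)}$. The two exponents sum to at least $D-1$.
- Otherwise $j$ is neutral and $\psi_j=t$. Since $\psi_j=(A\psi)_j$ and $A_{ji}\ge\delta a$, some neighbor $l$ of $j$ has $t-\psi_l\ge\delta a\chi$. Applying (12) at $l$ gives $(1-\delta)a^2\chi\le\delta^{\operatorname{dist}(l,v)-1}$. The two exponents sum to at least $D-3$.

In every case, one exponent is at least $\lceil(D-3)/2\rceil=\lfloor D/2\rfloor-1$. This proves (5).

**Sharpness.** On a path with $n=D+1$ and $D$ even, use (7) with $u=1$ and $v=n$. Let the central agent keep its row of $A^0$. Let every other row of $\bar A$ put all its weight on the neighbor nearer the center.

With $c=\pi_A$, the fixed point of (2a) is antisymmetric and strictly decreasing along the path, and $\hat\theta=0$. The central residual vanishes. Every other row minimizes its linear loss in (2c). So this is a rest point.

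Put $Q_j=\pi_jA_{j,j+1}=\pi_{j+1}A_{j+1,j}$. Equations (9) and (10) give $Q_j(\psi_j-\psi_{j+1})=1/C_{1n}$, so $C_{1n}=\sum_j1/Q_j$. Each row has an off-diagonal entry of at least $1/3$, so $\max_jQ_j\ge1/(3n)$. The maximum is attained at the two central edges, and $Q_j$ shrinks by the factor $3/\delta-2$ with each step outward. Hence $C_{1n}\le3nD(3/\delta)^{D/2-1}$. ∎

## Appendix D. Proof of Theorem 3.2

Let $F$ be the Huber function on $\mathbb R^2$ with $F(0)=0$, whose gradient is the projection of $L\theta$ onto the ball of radius $\varsigma$. Choose $\theta^0$ with $F(\theta^0)=\Delta$. Set

$$f_i(\theta)=F(\theta)-\langle g_i,\theta\rangle,\qquad g_i=\frac\varsigma2\Big(1_{i=u}-1_{i=v},\ \ \sigma\big(1_{i=u}-\tfrac1n\big)\Big),\qquad\sigma=\frac{p\,\delta^m}2.$$

Then $\sum_ig_i=0$, and Assumption 2.2 holds with $G=2\varsigma$. The small second coordinate is needed only for (Y). It prevents an incorrect correction from succeeding by ignoring both $u$ and $v$.

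We first bound the disagreement under an averaged equilibrium condition.

**Lemma D.1.** *Let $(A,c,X)$ be a bounded random element of $\mathcal A_\delta\times[p,1]^n\times\mathbb R^{n\times2}$, and let $Z$ have rows $z_i=g_i/(nc_i)$. Suppose that $X=AX+Z$ and $\pi_A^\top X=0$ almost surely, and that*

$$\mathbb E\,\langle x_i,((A-B)X)_i\rangle\le0\quad\text{for all }i\text{ and all deterministic }B\in\mathcal A_\delta.\tag{13}$$

*Then $\mathbb E(\operatorname{osc}X)^2\ge a\varsigma^2\delta^{-m}/(3n^5)$.*

*Proof.* Set $\mu_i=\delta^{-\min\{\operatorname{dist}(i,u),\,\operatorname{dist}(i,v),\,m\}}$. For $j\ne i$ let $B_{ij}=A^0_{ij}\min\{1,\mu_j/\mu_i\}$, and put the remaining weight on the diagonal. Neighboring values of $\mu$ differ by a factor of at most $1/\delta$, so $B\in\mathcal A_\delta$. Since $\mu_iB_{ij}$ is symmetric,

$$\mathcal D(X):=\sum_{i<j}A^0_{ij}\min\{\mu_i,\mu_j\}\|x_i-x_j\|^2=\sum_i\mu_i\langle x_i,x_i-(BX)_i\rangle.$$

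Substituting $X-BX=Z+(A-B)X$ and using (13) gives

$$\mathbb E\,\mathcal D(X)\le\mathbb E\sum_i\mu_i\langle x_i,z_i\rangle.\tag{14}$$

*The right side of (14).* The two almost sure identities imply $\|x_i\|\le\operatorname{osc}X$ and $\|z_i\|\le\operatorname{osc}X$. In particular, $\operatorname{osc}X\ge\|z_u\|\ge\varsigma/(2n)$. In the first coordinate only $u$ and $v$ contribute, and $\mu_u=\mu_v=1$. Their total is at most $2(\operatorname{osc}X)^2$. The second coordinate contributes at most

$$\delta^{-m}\,\frac{\varsigma\sigma}{np}\operatorname{osc}X=\frac{\varsigma}{2n}\operatorname{osc}X\le(\operatorname{osc}X)^2.$$

So the right side is at most $3\,\mathbb E(\operatorname{osc}X)^2$.

*The left side of (14).* Write $\pi=\pi_A$ and $w_i=\pi_i/(nc_i)\ge\pi_i/n$. From $X=AX+Z$ we get $\pi^\top Z=0$. The second coordinate of this identity says that $w_u=\frac1n\sum_iw_i$, so $w_u\ge n^{-2}$.

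Let $\mathcal U$ be the component of $u$ after deleting $\mathcal W$, so that $v\notin\mathcal U$. Let $\mathcal W^+$ consist of $\mathcal W$ and its neighbors. This set is connected, and $\mu=\delta^{-m}$ on it.

Apply (9) to the first column of $X$. The left side is $w_u\varsigma/2\ge\varsigma/(2n^2)$. The right side involves only values on $\mathcal W^+$, and is at most half their range. So two agents in $\mathcal W^+$ differ by at least $\varsigma/n^2$. Join them by a path in $\mathcal W^+$ with fewer than $n$ edges. The Cauchy–Schwarz inequality gives $\mathcal D(X)\ge a\delta^{-m}\varsigma^2/n^5$ almost surely. ∎

Now suppose that $T^{2/3}\bar{\mathcal S}_T\to\zeta<\infty$ along a subsequence. It suffices to bound every such $\zeta$ from below, and we pass to further subsequences freely.

**Step 1: the stepsize is small.** Row $u$ of (2a) reads

$$\theta_u^{k+1}-(\tilde A^k\Theta^k)_u=\gamma\,\big(g_u-\nabla F(\theta_u^k)\big)/(nc_u^k).$$

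So either $\|\nabla F(\theta_u^k)\|\ge\varsigma/4$, or some local variable at time $k$ or $k+1$ has norm at least $\gamma\varsigma/(8n)$. Since $\|\nabla F(\theta)\|=\min\{L\|\theta\|,\varsigma\}$, we get $\mathcal S_k+\mathcal S_{k+1}=\Omega(\min\{1,\gamma^2\})$. Therefore $\gamma=O(T^{-1/3})$, and we may assume $\gamma T^{1/3}\to t<\infty$.

**Step 2: the initial descent.** Fix $\tau\ge1$. For $k\le\tau/\gamma$, Lemma A.1(a)–(c) gives

$$\hat\theta^{k+1}=\hat\theta^k-\gamma\big(\nabla F(\hat\theta^k)+O(\tau\gamma+\lambda^k)\big).$$

The perturbations sum to $O(\tau^2\gamma)$. By Grönwall's inequality, $\theta_i^k-\vartheta(k\gamma)\to0$ uniformly on this range, where $\vartheta$ is the gradient flow of $F$ from $\theta^0$.

The flow does not reach $0$ in finite time, and $\bar{\mathcal S}_T\to0$. Hence $\gamma T\to\infty$, and

$$t\zeta=\lim\gamma\sum_{k<T}\mathcal S_k\ge\int_0^\tau\|\nabla F(\vartheta(s))\|^2\,ds=\Delta-F(\vartheta(\tau)).$$

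Letting $\tau\to\infty$ gives $t\zeta\ge\Delta$. In particular $t>0$, so $\bar{\mathcal S}_T=O(\gamma^2)$. By (4), we also have $\omega\to0$ and $T\omega\to\infty$.

**Step 3: the limit at a random time.** Draw $k$ uniformly from $\{0,\dots,T-1\}$, and set $\Xi^k=\Theta^k/\gamma$. Since $\mathbb E\,\mathcal S_k=O(\gamma^2)$, the laws of $\Xi^k$ are tight, and $\nabla F(\theta_i^k)\to0$ in probability. For fixed $s$, the laws of $k$ and $k+s$ differ by at most $s/T$ in total variation. By Lemma A.1, $A^{k+s}-A^k$ and $c^{k+s}-c^k$ tend to zero in probability.

By a diagonal argument, $(A^k,c^k,(\Xi^{k+s})_{s\ge0})$ converges in law along a subsequence to some $(A,c,(\Xi_s)_{s\ge0})$. The sequence $(\Xi_s)$ is stationary and satisfies $\Xi_{s+1}=A\Xi_s+Z$, with $Z$ as in Lemma D.1.

We have $\pi_A^\top\Xi_s=\pi_A^\top\Xi_0+s\,\pi_A^\top Z$, so stationarity forces $\pi_A^\top Z=0$ almost surely. It follows that

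$$\Xi_{s+1}-\Xi_s=A^s(\Xi_1-\Xi_0)\longrightarrow\mathbf 1\pi_A^\top Z=0,$$

where $A^s$ is the $s$th power of $A$. The law of these increments does not depend on $s$, so they vanish. Thus $X=(I-\mathbf 1\pi_A^\top)\Xi_0$ satisfies $X=AX+Z$ and $\pi_A^\top X=0$. It is bounded by Lemma A.1(a).

**Step 4: regret.** Fix $B=(1-\delta)\bar B+\delta A^0\in\mathcal A_\delta$, and let $\bar b_i$ be row $i$ of $\bar B$. Projection is nonexpansive, so expanding $\|\bar a_i^{k+1}-\bar b_i\|^2$ in (8) and summing gives, as in [11],

$$\frac1{T\gamma^2}\sum_{k<T}\langle\ell_i^k,\bar a_i^k-\bar b_i\rangle\le\frac1{T\omega}+O(\omega)\longrightarrow0.$$

The matrices $R^k/\gamma$ and $(I-\mathbf 1(\pi^k)^\top)\Xi^k$ are bounded. Jointly with $A^k$, both converge in law to the same limit $X$. Passing to the limit gives (13).

**Step 5: conclusion.** Fatou's lemma and Lemma D.1 give

$$\frac{\zeta}{t^2}=\lim\frac{\mathbb E\,\mathcal S_k}{\gamma^2}\ge\frac{L^2}n\,\mathbb E\|\Xi_0\|_F^2\ge\frac{L^2}{2n}\,\mathbb E(\operatorname{osc}X)^2\ge\frac{aL^2\varsigma^2\delta^{-m}}{6n^6}.$$

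Multiplying by $(t\zeta)^2\ge\Delta^2$ yields $\zeta^3\ge aL^2\Delta^2\varsigma^2\delta^{-m}/(6n^6)$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 3.3

Set

$$\Lambda=\frac{g_1b^{\,q-1}}{4n},\qquad\epsilon=\Big(\frac{L\Delta\Lambda}{4T}\Big)^{1/3}.$$

Let $\phi$ be the scalar Huber function with $\phi(0)=0$, whose derivative at $s$ is $Ls$ clipped to $[-\epsilon,\epsilon]$. Take

$$F(\theta)=\phi(\theta_{(1)})+\phi(\theta_{(2)}-\Delta/\epsilon),\qquad\theta^0=0.$$

For large $T$, Assumption 2.2 holds with $G=3\varsigma$. We show that $\mathcal S_k\ge\epsilon^2/n$ for all $k<T$. The constants below do not depend on $T$, $\gamma$ or $\eta$.

**The profile.** For $A\in\mathcal A_\delta$ and $\pi=\pi_A$, let $x=x(A)=-\frac1n(I-\mathbf 1\pi^\top)K_Ag$. By (3), $\pi_i(x_i-(Ax)_i)=g_i/n$ and $\pi^\top x=0$. Put $Q_j=\pi_jA_{j,j+1}=\pi_{j+1}A_{j+1,j}$ and $\Pi_j=\sum_{i\le j}\pi_i$. Applying (9) to $\{1,\dots,j\}$, and then using $x_i=\sum_l\pi_l(x_i-x_l)$, gives

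$$x_j-x_{j+1}=\frac{\Gamma_j}{nQ_j},\qquad n\,x_i=\sum_{j=i}^{n-1}\frac{1-\Pi_j}{Q_j}\Gamma_j-\sum_{j<i}\frac{\Pi_j}{Q_j}\Gamma_j.\tag{15}$$

Call row $j$ *locked* if $\bar A_{j,j+1}=1$. Suppose rows $1,\dots,i-1$ are locked. Then $Q_1\ge(1-\delta)\pi_1$ if $i\ge2$, and $Q_j-Q_{j-1}=(1-\delta)\pi_j$ for $2\le j<i$. Hence $Q_j\ge(1-\delta)\Pi_j$ for $j<i$. For every $j$, we also have $1-\Pi_j\ge\pi_{j+1}\ge Q_j$. So (15) gives

$$n\,x_i\ge\sum_{j=i}^{n-1}\Gamma_j-\frac1{1-\delta}\sum_{j<i}\Gamma_j,$$

and the right side is positive for $i\le q$. Thus there is $\beta>0$, independent of $A$, with two properties:

- $x_j-x_{j+1}\ge\beta$ for all $j<n$;
- $x_i\ge\beta$ whenever $i\le q$ and all earlier rows are locked.

**The rows lock.** We have $\nabla\mathbf F^k=-ge_1^\top+O(\epsilon)$. By Lemma A.1(b) and (d), both $(I-\mathbf 1(\pi^k)^\top)\Theta^k/\gamma$ and $R^k/\gamma$ equal

$$x(A^k)\,e_1^\top+O(\gamma+\epsilon+\lambda^k).\tag{16}$$

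Therefore $(\ell_i^k)_j/\gamma^2=x_ix_j+O(\gamma+\epsilon+\lambda^k)$. Take $\bar\gamma$ small, and take $T$ and a constant $k_0$ large. If $k\ge k_0$, $i\le q$ and all earlier rows are locked, then

$$(\ell_i^k)_j-(\ell_i^k)_{i+1}\ge\gamma^2\beta^2/2\qquad\text{for all }j\in\mathcal N_i\setminus\{i+1\}.$$

By Lemma A.2, $\bar A^k_{i,i+1}$ then rises by at least $\omega\beta^2/4$ per iteration until it reaches one, and it stays there. By induction on $i$, rows $1,\dots,q$ are locked for all $k\ge k_2$, where

$$k_2=k_0+q\,\lceil4/(\omega\beta^2)\rceil=O(1/\omega).$$

For such $k$, we have $Q_j=bQ_{j-1}$ for $2\le j\le q$. So $Q_1\le b^{1-q}$, and $x_1-x_2\ge4\Lambda$ by (15). By (16), with the constants chosen as above, the first coordinates of agents 1 and 2 differ by at least $2\gamma\Lambda$. One of them has absolute value at least $\gamma\Lambda$. Therefore

$$\mathcal S_k\ge\epsilon^2/n\qquad\text{if }k\ge k_2\text{ and }\gamma\ge\epsilon/(L\Lambda).\tag{17}$$

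**The descent takes time.** By Lemma A.1(b) and (c), the second coordinate of $\hat\theta^k$ moves by at most $\gamma\epsilon(1+O(\omega))\le2\gamma\epsilon$ per iteration. Up to time $k_1=\Delta/(4\gamma\epsilon^2)$, some agent therefore has second coordinate at most $\Delta/(2\epsilon)$. For large $T$, this is below $\Delta/\epsilon-\epsilon/L$, so

$$\mathcal S_k\ge\epsilon^2/n\qquad\text{if }k\le k_1.\tag{18}$$

If $\gamma<\epsilon/(L\Lambda)$, then $k_1>T$, and (18) suffices. Otherwise,

$$k_2/k_1=O\big(\epsilon^2/(\eta\gamma)\big)=O(\epsilon/\eta)\longrightarrow0$$

by (4), uniformly in $\gamma$. Then (17) and (18) together cover every $k$. In both cases $\min_{k<T}\mathcal S_k\ge\epsilon^2/n$, which is the stated bound. ∎
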